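\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{mydef}{Definition}
\newtheorem{myth}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Price of Dynamic Consistency\\ for a Board of Experts with Veto Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker consults $k$ Bayesian experts who share a utility function and whose probabilities of any event differ by at most $\delta$. Information arrives at $n$ intermediate dates, and at every date each expert can veto an uncertain policy in favor of a sure payoff. A dynamically consistent rule of this kind may have to overrule the experts even when they are unanimous. We measure the resulting loss, for the best such rule and the worst board and information structure, with utilities in $[0,1]$.

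For $k\delta\le 1$ the loss is $\frac{k\delta n}{2}\tanh\big(\frac{1}{2n}\ln\frac{1}{k\delta}\big)$, up to an additive error of at most $15k\delta$. For two experts and an unrestricted horizon it is exactly $\frac{\delta}{2}\big(3+\ln\frac{1}{2\delta}\big)$ if $\delta\le\frac12$, and $2\delta-\delta^2$ otherwise. The lower bounds apply to every dynamically consistent rule that respects the veto. The upper bounds are met by the Maxmin rule on the rectangular hull of the experts' beliefs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A government asks a board of scientists whether to start a flood protection program whose merits will become clear over many years. The scientists hold similar, though not identical, beliefs. The government is cautious: whenever one of them finds a sure payoff better than the program, it takes the sure payoff. It also wants to make no plan today that it is certain to abandon tomorrow. Can it still follow the board when all members agree?

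Bastianello, Faro and Santos \cite{BFS} (BFS henceforth) study such a Decision Maker (DM) when there is one intermediate date. They start from the model of Gilboa, Maccheroni, Marinacci and Schmeidler \cite{GMMS}, in which the unanimity rule of Bewley \cite{Bewley} is completed by the Maxmin rule of Gilboa and Schmeidler \cite{GS}. To obtain dynamic consistency, they enlarge the board until its set of beliefs is rectangular in the sense of Sarin and Wakker \cite{SW} and Epstein and Schneider \cite{ES}; see also Ceron and Vergopoulos \cite{CV}. Their Example 2 reveals a cost. The enlarged board selects an act that every original expert ranks strictly below the alternative.

This paper determines how large that cost can be. The \emph{price of dynamic consistency} is the largest unanimous margin that is overruled by the best dynamically consistent rule respecting the veto, for acts with utilities in $[0,1]$. We study its worst case over boards of $k$ experts, with disagreement at most $\delta$ in total variation, and over information structures with $n$ intermediate dates.

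One might expect a long horizon to turn any disagreement into a total loss, since a different pessimist may speak at each date. This is false. For $k\delta\le1$, our main result gives the worst-case price as
\[
k\delta\left[\frac n2\tanh\Big(\frac1{2n}\ln\frac1{k\delta}\Big)+O(1)\right],
\]
where the $O(1)$ term lies between $0$ and $15$. When $k\delta$ is small, the price grows linearly in $n$ at first and then levels off near $\frac{k\delta}{4}\ln\frac1{k\delta}$. The size of the board is the more serious problem: one intermediate date can cost almost the whole stake once $(k-1)\delta\ge1$. We also find the exact worst-case price for two experts and an unrestricted horizon, and the best linear bound in $\delta$ for every $k$ and $n$.

The closest quantitative work that we know is by Iancu, Petrik and Subramanian \cite{IPS}. They show that rectangularization gives the tightest time-consistent coherent upper bound on a coherent risk measure, and our Proposition \ref{prop:price} is an ordinal version of this observation. They then study multiplicative approximation factors and their computation. Yan\c{c} \cite{Yanc} uses the distance between a set of priors and its rectangular hull, which is our price up to normalization, to measure non-rectangularity. Abate, Redig and Tkachev \cite{ART} bound the distance between two processes whose conditional probabilities are uniformly close. Our experts are close only ex ante, and may disagree completely after some histories. For two experts, the cut-and-paste and Pythagorean lemmas for Hellinger distance of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS} yield a horizon-free bound of order $\sqrt\delta$. Theorem \ref{th:two} replaces it with the optimal one. We know of no earlier sharp horizon-free bound in terms of $k$ and $\delta$.

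The proofs draw on the theory of martingale transforms. With two experts, the relevant likelihood ratios form a bi-martingale in the sense of Aumann and Hart \cite{AH}, and we use Burkholder's method of biconcave functions \cite{B84}. Os\k{e}kowski \cite{Os} presents this method and related logarithmic inequalities. Our worst boards adapt the classical double-or-nothing example showing that martingale transforms are unbounded on $L^1$. For $k$ experts we use Burkholder's weak-type argument \cite{B79,B91} and prove a finite-horizon counterpart of his exponential inequality for transforms of bounded martingales \cite{B91}. We prove these tools in the form in which we need them.

Section \ref{sec:framework} sets up the model. Section \ref{sec:veto} states the axioms and defines the price. Section \ref{sec:main} presents the results and Section \ref{sec:conclusion} discusses what they leave open. Proofs are in the Appendix.

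\section{Framework and Notation}\label{sec:framework}

The set $S$ of states is finite.\footnote{For simple acts and finite partitions, as in BFS, this is no restriction: pass to the finite algebra generated by the partitions and the acts being compared.} The experts have a common utility index, so we identify an \emph{act} with its utility profile $f\in\R^S$, and a number $x$ with a constant act. Losses are measured on acts in $[0,1]^S$, that is, as a fraction of the stake.

An \emph{information structure with $n\ge1$ intermediate dates} is a sequence of partitions $\Pa_0,\dots,\Pa_T$ of $S$, where $T=n+1$. Each partition weakly refines the previous one, $\Pa_0=\{S\}$, and $\Pa_T$ consists of the singletons. A \emph{node} is a pair $(t,E)$ with $E\in\Pa_t$. For $t<T$, its \emph{successors} are the nodes $(t+1,F)$ with $F\subseteq E$. The setting of BFS is $n=1$.

A \emph{board} is a list $P_1,\dots,P_k$ of $k\ge2$ probabilities, each positive on every cell of $\Pa_n$. We write $\C$ for its convex hull, $\E_P$ for expectation under $P$, and $\E_j$ for $\E_{P_j}$. The total variation distance is
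\[
d(P,Q)=\max_{B\subseteq S}|P(B)-Q(B)|=\tfrac12\sum_{s\in S}|P(s)-Q(s)|,
\]
and the \emph{disagreement} of the board is $\max_{i,j}d(P_i,P_j)$.

The \emph{rectangular hull} $r(\C)$ consists of the probabilities $R$ with the following property: for each node $(t,E)$ with $t<T$ there is $P\in\C$ such that $R(F)=R(E)P(F|E)$ for all successors $(t+1,F)$. Given an act $f$, define
\begin{equation}\label{eq:V}
V_T=f,\qquad V_{t-1}=\min_{j}\E_j[V_t\mid\Pa_{t-1}],\qquad I(f)=V_0.
\end{equation}
For $P\in\C$, the update $P(\cdot|E)$ is a convex combination of the $P_j(\cdot|E)$. Hence $V$ is a submartingale under every $R\in r(\C)$. It is a martingale under the $R$ that follows a minimizing expert at each node. This gives the familiar identity
\begin{equation}\label{eq:I}
I(f)=\min_{R\in r(\C)}\E_Rf.
\end{equation}

\section{Veto Power, Dynamic Consistency and Unanimity}\label{sec:veto}

We first describe the rules under comparison and then measure their departures from unanimity.

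\subsection{Rules that respect the veto}

Fix a board and an information structure. A \emph{rule} assigns to each node a reflexive and transitive relation $\succsim_{t,E}$ on acts, with $f\succsim_{T,\{s\}}g$ if and only if $f(s)\ge g(s)$. We write $\succsim$ for the relation at date $0$. Rules need not be complete, continuous or of the Maxmin form. We impose two axioms at every node $(t,E)$ with $t<T$.

\medskip
\noindent\textsc{Dynamic Consistency.} If $f\succsim_{t+1,F}g$ at every successor of $(t,E)$, then $f\succsim_{t,E}g$.

\medskip
\noindent\textsc{Veto.} If $x\in\R$ and $\E_j[f\mid E]<x$ for some $j$, then $x\succsim_{t,E}f$.
\medskip

The first axiom is the weak part of the one in \cite{ES}. The second is a weak form of Default to Certainty \cite{GMMS}. The \emph{recursive Maxmin rule}, which ranks acts at $(t,E)$ by the value of $V_t$ on $E$, satisfies both. For $n=1$ it is the rule proposed by BFS.

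\subsection{The price of dynamic consistency}

The \emph{loss} of a rule is the largest unanimous margin that it overrules:
\[
\sup\Big\{\min_j\E_j(f-g)\;:\;f,g\in[0,1]^S,\ g\succsim f\Big\}.
\]
Either axiom alone is compatible with zero loss. Following one expert throughout is dynamically consistent, and applying Maxmin to the updated beliefs at each node respects the veto. The next result identifies the cost of requiring both.

\begin{prop}\label{prop:price}
Every rule satisfying Dynamic Consistency and Veto has loss at least
\[
\pi:=\max_{f\in[0,1]^S}\Big(\min_j\E_jf-I(f)\Big)=\max_{R\in r(\C)}\min_{P\in\C}d(R,P).
\]
The recursive Maxmin rule has loss exactly $\pi$.
\end{prop}

\begin{mydef}
The number $\pi$ is the \emph{price of dynamic consistency}. We denote by $\Pi_{k,n}(\delta)$ its supremum over all finite state spaces, information structures with $n$ intermediate dates, and boards of $k$ experts with disagreement at most $\delta$. We put $\Pi_k(\delta)=\sup_n\Pi_{k,n}(\delta)$.
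\end{mydef}

The price can exceed the disagreement, even for a bet on whose value the experts agree.

\begin{example}\label{ex:two}
A ball with a label in $\{1,2,3,4\}$ is drawn from box $A$ or box $B$. The table gives a bet $f$ and the beliefs of two experts, to be divided by $9+2\varepsilon$, where $\varepsilon>0$ is small.
\begin{center}
\begin{tabular}{c|cccc|cccc}
 & $A1$ & $A2$ & $A3$ & $A4$ & $B1$ & $B2$ & $B3$ & $B4$\\ \hline
$P_1$ & 2 & 2 & $\varepsilon$ & 1 & 2 & 2 & $\varepsilon$ & 0\\
$P_2$ & 2 & 2 & $\varepsilon$ & 0 & 2 & 2 & $\varepsilon$ & 1\\ \hline
$f$ & 0 & 1 & 0 & 1 & 0 & 1 & 0 & 1
\end{tabular}
\end{center}
The DM learns the box at date 1, whether the label is 1 at date 2, and whether it is 2 at date 3. As $\varepsilon\to0$, the disagreement tends to $\frac19$ and both experts value $f$ at $\frac59$. In either box, recursion \eqref{eq:V} gives in the limit $V_3=0$ on labels $\{3,4\}$, then $V_2=\frac23$ on $\{2,3,4\}$, and then $V_1=\frac12\cdot\frac23=\frac13$. So the DM gives up $f$ for any sure payoff above $\frac13$. The loss is $\frac29$, twice the disagreement.
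\end{example}

\section{Main results}\label{sec:main}

In Example \ref{ex:two} the experts take turns at being the pessimist. Our main theorem says how much such alternation can achieve.

\begin{myth}\label{th:main}
Let $k\ge2$, $n\ge1$ and $0<\delta\le1/k$, and put
\[
\Lambda=\frac n2\tanh\Big(\frac1{2n}\ln\frac1{k\delta}\Big).
\]
Then
\[
k\delta\max\{\Lambda,\tfrac12\}\;\le\;\Pi_{k,n}(\delta)\;\le\;k\delta\,(\Lambda+15).
\]
\end{myth}

For $\delta\ge1/k$, monotonicity places $\Pi_{k,n}(\delta)$ between $\frac12$ and $1$. The hyperbolic tangent comes from a trade-off. In the boards that we construct, each date concentrates the disagreement on a less likely event. Concentrating it by a factor $\rho$ per date produces a loss of about $\frac{k\delta}{2}\frac{\rho-1}{\rho+1}$ per date. The process must stop when the event has probability about $k\delta$, so $\rho^n$ is about $1/(k\delta)$. The upper bound shows that no other board does substantially more damage.

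Since $\Lambda\le\frac14\ln\frac1{k\delta}$, with equality in the limit $n\to\infty$, we obtain a bound that does not depend on the horizon.

\begin{cor}\label{cor:horizon}
For $k\ge2$ and $0<\delta\le1/k$,
\[
\frac{k\delta}4\ln\frac1{k\delta}\;\le\;\Pi_k(\delta)\;\le\;\frac{k\delta}4\ln\frac1{k\delta}+15k\delta .
\]
\end{cor}

Thus, if all experts prefer $f$ to $g$ by more than the right-hand side, where $f,g\in[0,1]^S$, the recursive Maxmin rule strictly prefers $f$ however information arrives. On the other hand, no rule satisfying the two axioms guarantees a loss proportional to $\delta$ at all horizons, even with two experts.

For two experts the error term can be removed.

\begin{myth}\label{th:two}
For $0<\delta\le1$,
\[
\Pi_2(\delta)=\begin{cases}\dfrac\delta2\Big(3+\ln\dfrac1{2\delta}\Big)&\text{if }\delta\le\frac12,\\[2mm]
2\delta-\delta^2&\text{if }\delta\ge\frac12.\end{cases}
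\]
Moreover, for any information structure and any board of two experts with disagreement at most $\delta$, every $R\in r(\C)$ is within distance $\Pi_2(\delta)$ of each expert.
\end{myth}

For instance, two experts who differ by at most one percentage point never cost more than $3.46\%$ of the stake. Also $\Pi_2(\frac19)\approx0.250$, so the three dates of Example \ref{ex:two}, which cost $0.222$, already come close to the worst case.

For a fixed horizon we obtain the exact first-order constant for every size of the board.

\begin{myth}\label{th:fixed}
Let $k\ge2$, $n\ge1$ and $c_{k,n}=(k-1)\lceil n/2\rceil+\lfloor n/2\rfloor$. Then $\Pi_{k,n}(\delta)\le c_{k,n}\delta$ for all $\delta>0$, and
\[
\lim_{\delta\to0}\Pi_{k,n}(\delta)/\delta=c_{k,n}.
\]
With one intermediate date, $\Pi_{k,1}(\delta)=\min\{1,(k-1)\delta\}$.
\end{myth}

Our last example shows how a large board can lose almost the whole stake in the setting of BFS.

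\begin{example}\label{ex:many}
Tomorrow the DM learns which of $k$ scenarios holds. A policy $f$ pays $1$ if it succeeds and $0$ if it fails. Expert $j$ gives scenario $j$ probability $\varepsilon$ and is sure that the policy fails there. She finds the other scenarios equally likely and is sure that it succeeds in them. The disagreement is $\varepsilon+\frac{1-\varepsilon}{k-1}$, and every expert values $f$ at $1-\varepsilon$. Yet in each scenario one expert vetoes the policy in favor of any positive sure payoff, so $I(f)=0$. With $101$ experts, a disagreement of about one percentage point is enough for this to happen.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Among dynamically consistent rules that respect every expert's veto, Maxmin on the rectangular hull overrules unanimity the least. Its worst-case loss is small at all horizons when the number of experts times their disagreement is small. When this product is at least one, the worst-case loss of every such rule is at least half of the stake, already with one intermediate date.

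These are worst-case statements, and a particular board may have a much lower price. We have not optimized the constant $15$, and we have not determined the exact value of $\Pi_k(\delta)$ for $k\ge3$ and $\delta<1/(k-1)$.

\section{Appendix}

We write $\Delta Z_t=Z_t-Z_{t-1}$ and $z^+=\max\{z,0\}$. A stopping time equals $\infty$ if its defining event never occurs. For $\theta\in[0,1)$ we put
\[
\alpha_\pm=\frac{1\pm\theta}2,\qquad \rho=\frac{\alpha_+}{\alpha_-},\qquad\text{so that}\quad\theta=\tanh\big(\tfrac12\ln\rho\big).
\]

\begin{proof}[\textbf{Proof of Proposition \ref{prop:price}}]
By \eqref{eq:I}, the first expression for $\pi$ equals
\[
\max_{R\in r(\C)}\ \max_{f\in[0,1]^S}\ \min_{P\in\C}\ (\E_Pf-\E_Rf).
\]
Exchanging the last two operations by the minimax theorem gives the second expression.

Take a rule satisfying the axioms. By Dynamic Consistency and backward induction, $f\ge g$ on $E$ implies $f\succsim_{t,E}g$. We claim that $x>V_t(E)$ implies $x\succsim_{t,E}f$. This is clear for $t=T$. Assume it at date $t+1$, choose $\varepsilon>0$ with $V_t(E)+\varepsilon<x$, and let $h=V_{t+1}+\varepsilon$. At each successor,
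\[
h\succsim_{t+1,F}V_{t+1}(F)+\varepsilon\succsim_{t+1,F}f,
\]
so $h\succsim_{t,E}f$. Some expert has $\E_j[h\mid E]=V_t(E)+\varepsilon<x$, so $x\succsim_{t,E}h$ by Veto. The claim follows by transitivity.

The loss is nonnegative by reflexivity. If $\pi>0$, a maximizing $f$ has $I(f)<1$, and letting $x$ decrease to $I(f)$ shows that the loss is at least $\pi$. Finally, if $f,g\in[0,1]^S$ and $I(g)\ge I(f)$, then
\[
\min_j\E_j(f-g)\le\min_j\E_jf-\min_j\E_jg\le\min_j\E_jf-I(g)\le\pi.\qedhere
\]
\end{proof}

\subsection*{Lemmas for the lower bounds}

We construct a board by specifying its likelihood ratios with respect to a member of its rectangular hull.

\begin{lemma}\label{lem:board}
Fix an information structure with $n$ intermediate dates and a probability $R$ with full support. Let $X=(X^1,\dots,X^k)$ be a nonnegative $R$-martingale with $X_0=(1,\dots,1)$ and $\E_R|X^i_T-X^j_T|\le2\delta$ for all $i,j$. Suppose that at each nonterminal node some convex combination of the coordinates of $X$ has the same value at the node and at all its successors. Then, for every event $B$,
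\[
\Pi_{k,n}(\delta)\ge\min_j\E_R\big[(1-X^j_T)1_B\big].
\]
\end{lemma}

\begin{proof}
For $\varepsilon\in(0,1)$ let $P_j(s)=\big((1-\varepsilon)X^j_T(s)+\varepsilon\big)R(s)$. This board has disagreement at most $\delta$. At a node $(t,E)$, the given convex combination defines $P\in\C$ with $P(F)/R(F)=P(E)/R(E)>0$ at all successors. Hence $R\in r(\C)$. The act $1-1_B$ then gives
\[
\pi\ge\min_j\big(R(B)-P_j(B)\big)=(1-\varepsilon)\min_j\E_R\big[(1-X_T^j)1_B\big].
\]
Let $\varepsilon\to0$.
\end{proof}

Divide the experts into two nonempty camps. We say that $X$ is in \emph{position} $(x,y)$ if the coordinates of the high camp equal $1+x$ and those of the low camp equal $1-y$, where $x\ge0$, $0\le y\le1$ and $x+y>0$. The position has \emph{width} $w=x+y$ and \emph{share} $\alpha=y/w$. We use two moves, each taking one date. In both, $w'$ is the width of the new position.
\begin{itemize}
\item \emph{Up move.} Choose $x'\ge x$. With probability $w/w'$ go to $(x',y)$. Otherwise all coordinates become $1-y$ and stay there.
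\item \emph{Down move.} Choose $y'\in[y,1]$. With probability $w/w'$ go to $(x,y')$. Otherwise all coordinates become $1+x$ and stay there.
\end{itemize}
Each move keeps one camp fixed and preserves the expected gap between the camps. It is therefore a martingale step of the kind required in Lemma \ref{lem:board}. A \emph{ladder} is a finite sequence of moves. In the constructions below, the states are the paths of positive probability, $R$ is their law, and the information is the path so far. The event $B$ is that the camps merge in an up move.

\begin{lemma}\label{lem:ladder}
Consider a ladder with initial width $w_0$, and take expectations conditional on its starting node.
\begin{itemize}
\item[(i)] $\E_R|X^i_T-X^j_T|$ equals $w_0$ if $i$ and $j$ are in different camps, and $0$ otherwise.
\item[(ii)] For every $j$, $\E_R[(1-X^j_T)1_B]=w_0\Gamma$, where $\Gamma$ is the total decrease of the share over all up moves.
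\item[(iii)] Let $m\ge0$ and $\theta\in[0,1)$. From a position with share $\alpha\ge\frac12$ and $y\rho^{2m}\le1$, there are $2m+1$ moves whose contribution to $\Gamma$ is arbitrarily close to $\alpha+m\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
The gap between the camps is a nonnegative martingale, which gives (i). A position of width $w$ on the ladder is reached with probability $w_0/w$. An up move from it therefore contributes
\[
\frac{w_0}{w}\Big(1-\frac{w}{w'}\Big)y=w_0\Big(\frac yw-\frac y{w'}\Big)
\]
to the expectation in (ii). For (iii), repeat $m$ times an up move to share $\alpha_-$ followed by a down move to share $\alpha_+$. Each repetition multiplies $y$ by $\rho^2$, so the moves are allowed. End with an up move to a small share $\varepsilon>0$. The down moves raise the share by $m\theta$ in total, so the up moves lower it by $\alpha+m\theta-\varepsilon$.
\end{proof}

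\begin{lemma}\label{lem:lower}
Let $\theta\in[0,1)$ and $\delta>0$ satisfy $(k-1)\delta\rho^{n-1}\le1$. Then
\[
\frac{\Pi_{k,n}(\delta)}{k\delta}\ge\frac{(n-1)\theta}2+\begin{cases}1-\frac1k&\text{if $n$ is odd,}\\ \frac12&\text{if $n$ is even.}\end{cases}
\]
\end{lemma}

\begin{proof}
At date 1, choose one expert uniformly at random to be the low camp, and put $X$ in position $(\delta,(k-1)\delta)$. Each coordinate has mean $1$, and the average of the coordinates stays equal to $1$. The width is $k\delta$ and the share is $1-\frac1k$. On every branch, continue with the same ladder of $n$ moves. Two given experts are in different camps with probability $2/k$, so $\E_R|X^i_T-X^j_T|=2\delta$. Lemmas \ref{lem:board} and \ref{lem:ladder} give $\Pi_{k,n}(\delta)\ge k\delta\Gamma$.

If $n=2m+1$, use Lemma \ref{lem:ladder}(iii) directly. If $n=2m+2$, first make a down move to share $\max\{1-\frac1k,\alpha_+\}$, which multiplies $y$ by at most $\rho$. Then Lemma \ref{lem:ladder}(iii) applies, and $\alpha_++m\theta=\frac12+\frac{(n-1)\theta}{2}$.
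\end{proof}

\subsection*{Lemmas for the upper bounds}

Fix an information structure, a board with disagreement at most $\delta$, and $f\in[0,1]^S$. Mixing every expert with the uniform distribution, with a common small weight, does not increase the disagreement. Since $\E_jf$ and $I(f)$ are continuous in the board, we may assume that all $P_j$ have full support.

Let $V$ be as in \eqref{eq:V}; it takes values in $[0,1]$. Let $J_t$ be a $\Pa_{t-1}$-measurable choice of a minimizing expert in \eqref{eq:V}. Let $R\in r(\C)$ use the conditional probabilities of expert $J_t$ from date $t-1$ to date $t$. Define
\[
X^j_t=\frac{P_j(E)}{R(E)}\ \text{ on }E\in\Pa_t,\qquad G^j_t=\sum_{u=1}^t1_{\{J_u=j\}}\Delta V_u .
\]
A set $A$ of experts in a superscript denotes summation, as in $G^A=\sum_{j\in A}G^j$. The following facts are immediate from the definitions.
\begin{itemize}
\item[(a)] $V$, $X^j$ and $G^j$ are $R$-martingales, and $\Delta X^j_t=0$ on $\{J_t=j\}$.
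\item[(b)] $G^j$ is also a $P_j$-martingale, and $\sum_jG^j_t=V_t-V_0$.
\item[(c)] $\E_R|X^i_T-X^j_T|\le2\delta$ for all $i,j$.
\end{itemize}
By (b), $f-I(f)$ is a sum of $k$ bets, each of which is fair for one expert. The next lemma limits what nearly agreeing experts can gain from trading bets.

\begin{lemma}\label{lem:cut}
Let $\kappa_{ij}=\kappa_{ji}\ge0$. Let $D^1,\dots,D^k\in\R^S$ satisfy $\sum_jD^j=0$ and $|D^A|\le\sum_{i\in A,\,j\notin A}\kappa_{ij}$ for every set $A$ of experts. Then $\sum_j\E_jD^j\le2\delta\sum_{i<j}\kappa_{ij}$.
\end{lemma}

\begin{proof}
Fix $s$ and put $A_y=\{j:P_j(s)>y\}$. Then
\[
\sum_jP_j(s)D^j(s)=\int_0^\infty D^{A_y}(s)\,dy\le\sum_{i<j}\kappa_{ij}|P_i(s)-P_j(s)|.
\]
Sum over $s$.
\end{proof}

Since $\sum_jD^j=0$, the condition on $A$ in Lemma \ref{lem:cut} is the same as the condition on its complement. The next lemma transfers bounds from $R$ to the average expert $\bar P=\frac1k\sum_jP_j$.

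\begin{lemma}\label{lem:change}
For every event $B$, $\bar P(B)\le2R(B)+5k\delta$.
\end{lemma}

\begin{proof}
Let $\bar X=\frac1k\sum_jX^j$ and $\one=(1,\dots,1)$, and put
\[
\zeta=\bar X-1,\qquad \xi=\sqrt{\tfrac{k-1}k}\,(X-\bar X\one).
\]
Both are $R$-martingales starting at $0$. Norms are Euclidean. On $\{J_t=j\}$, fact (a) gives $\Delta\bar X_t=-(\Delta X_t-\Delta\bar X_t\one)\cdot(e_j-\one/k)$, where $e_j$ is the $j$th unit vector. Since $\|e_j-\one/k\|^2=\frac{k-1}{k}$, we obtain
\begin{equation}\label{eq:sub}
|\Delta\zeta_t|\le\|\Delta\xi_t\|.
\end{equation}
We also have $\|\xi\|\le\frac1k\sum_{i<j}|X^i-X^j|$. Indeed, if $X$ is the indicator vector of a set of size $\ell$, this reads $\sqrt{(k-1)\ell(k-\ell)}\le\ell(k-\ell)$, which is true. The general case follows by writing $X$ as the integral of the indicators of its level sets and using the triangle inequality. By (c), and because $\|\xi\|$ is a submartingale, $\E_R\|\xi_{\sigma\wedge T}\|\le k\delta$ for every stopping time $\sigma$.

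Let $\sigma\ge1$ be the first date at which $|\zeta_t|+\|\xi_t\|\ge1$. Following Burkholder, consider the mean-zero $R$-martingale
\[
N_t=2\sum_{u\le t}\big(\zeta_{u-1}\Delta\zeta_u-\xi_{u-1}\cdot\Delta\xi_u\big)
=\zeta_t^2-\|\xi_t\|^2+\sum_{u\le t}\big(\|\Delta\xi_u\|^2-(\Delta\zeta_u)^2\big).
\]
On $\{\sigma\le T\}$ we claim that
\[
\zeta_\sigma^2+\|\Delta\xi_\sigma\|^2-(\Delta\zeta_\sigma)^2\ge(1-\|\xi_\sigma\|)^2 .
\]
If $\|\xi_\sigma\|\le1$, this follows from \eqref{eq:sub} and $|\zeta_\sigma|\ge1-\|\xi_\sigma\|$. Otherwise, note that the left side equals $\zeta_{\sigma-1}^2+2\zeta_{\sigma-1}\Delta\zeta_\sigma+\|\Delta\xi_\sigma\|^2$. By \eqref{eq:sub} this is at least $(\|\Delta\xi_\sigma\|-|\zeta_{\sigma-1}|)^2$, and $\|\Delta\xi_\sigma\|-|\zeta_{\sigma-1}|\ge\|\xi_\sigma\|-1>0$.

The claim and \eqref{eq:sub} give $N_\sigma\ge1-2\|\xi_\sigma\|$ on $\{\sigma\le T\}$. On the complement, $N_T\ge-\|\xi_T\|^2\ge-2\|\xi_T\|$. Since $\E_RN_{\sigma\wedge T}=0$, we get $R(\sigma\le T)\le2k\delta$. Moreover $\bar X_\sigma\le1+|\zeta_{\sigma-1}|+\|\Delta\xi_\sigma\|\le2+\|\xi_\sigma\|$, so
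\[
\bar P(\sigma\le T)=\E_R\big[\bar X_\sigma1_{\{\sigma\le T\}}\big]\le5k\delta.
\]
On $\{\sigma>T\}$ we have $\bar X_T\le2$, and the lemma follows.
\end{proof}

The following tail bound is the source of the hyperbolic tangent in the upper bound.

\begin{lemma}\label{lem:tail}
Let $0<\eta\le1$, $n\ge1$, $\theta=\tanh(\frac1{2n}\ln\frac1\eta)$ and $\Lambda=n\theta/2$. On a finite probability space, let $M_0,\dots,M_N$ be a $[0,1]$-valued martingale with $N\le n+1$. Let $H_t=\sum_{u\le t}\varepsilon_u\Delta M_u$, where $\varepsilon_u\in\{0,1\}$ is predictable. Then, for all $z\ge0$,
\[
\Pr\Big(\max_t|H_t|\ge\Lambda+3+z\Big)\le\eta e^{-4z}.
\]
\end{lemma}

\begin{proof}
\emph{An auxiliary function.} Note that $\rho^n=1/\eta$. Put
\[
\beta=\frac1{\alpha_+\alpha_-}\ge4,\qquad\chi(v)=e^{\beta(v-1/2)}\frac{1-v}v,\qquad K=\chi(\alpha_+)=\frac{e^{\beta\theta/2}}\rho .
\]
We have $\chi(v)\chi(1-v)=1$ and $(\ln\chi)'=\beta-\frac1{v(1-v)}$. Thus $\chi$ increases from $1/K$ to $K$ on $[\alpha_-,\alpha_+]$, and $\chi'(\alpha_+)=0$. Also $1\le K\le e^{\beta/2}$ and $K^n=\eta e^{\beta\Lambda}$.

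Let $h(v)=v$ on $[0,\alpha_+]$ and $h(v)=v\chi(v)/K$ on $[\alpha_+,1]$. This function is continuously differentiable. On the second interval $h''$ has the sign of $\beta(1-v)-2\le\frac1{\alpha_+}-2\le0$. So $h$ is concave and $0\le h(v)\le v$. Define
\[
\varphi_1(v)=e^{-\beta(v-1/2)/2}h(v),\qquad\varphi_0(v)=\varphi_1(1-v),\qquad\varphi=\max\{\varphi_0,\varphi_1\}.
\]
The ratio $\varphi_0/\varphi_1$ equals $1/K$ on $(0,\alpha_-]$, equals $\chi$ on $[\alpha_-,\alpha_+]$, and equals $K$ on $[\alpha_+,1)$. Both functions vanish at $0$ and $1$. Further, $\varphi_1(v)\ge v$ for $v\le\frac12$, and $\varphi$ is symmetric about $\frac12$. Consequently
\begin{equation}\label{eq:phi}
\varphi\le K\min\{\varphi_0,\varphi_1\},\qquad v(1-v)\le\varphi(v)\le e^{\beta/4}.
\end{equation}

\emph{A supermartingale.} Put $Y_t=H_t-\frac12(M_t-M_0)$, so that $\Delta Y_t=(\varepsilon_t-\frac12)\Delta M_t$. If $\varepsilon_t=1$, then
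\[
e^{\beta\Delta Y_t}\varphi(M_t)\le Ke^{\beta\Delta Y_t}\varphi_1(M_t)=Ke^{-\beta(M_{t-1}-1/2)/2}h(M_t).
\]
By concavity, the conditional expectation of the last term is at most $K\varphi(M_{t-1})$. If $\varepsilon_t=0$, the same argument applies to $1-M$. Hence $K^{-t}e^{\beta Y_t}\varphi(M_t)$ is a nonnegative supermartingale.

\emph{Stopping.} Let $y=\Lambda+\frac34+z$, and let $\sigma$ be the first date with $Y_t\ge y$. Optional stopping and \eqref{eq:phi} give
\[
\E\big[M_\sigma(1-M_\sigma)1_{\{\sigma\le N\}}\big]\le e^{-\beta y}K^{n+1}e^{\beta/4}\le\eta e^{-\beta z}\le\eta e^{-4z}.
\]
On $\{\sigma\le N\}$ we have $Y_\sigma\le y+\frac12$. Write $\E_\sigma$ for expectation given the history at $\sigma$. By Kolmogorov's maximal inequality, the conditional probability that $Y$ goes on to reach $y+1$ is at most
\[
4\E_\sigma(Y_N-Y_\sigma)^2=\E_\sigma(M_N-M_\sigma)^2\le M_\sigma(1-M_\sigma).
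\]
Thus $\Pr(\max_tY_t\ge y+1)\le\eta e^{-4z}$. Replacing $\varepsilon$ by $1-\varepsilon$ gives the same bound for $-Y$. Since $|H_t-Y_t|\le\frac12$, we have $\Pr(\max_t|H_t|\ge\Lambda+\frac94+z)\le2\eta e^{-4z}$. Finally, replace $z$ by $z+\frac34$ and use $2e^{-3}<1$.
\end{proof}

The last lemma supplies the biconcave function for two experts. Let
\[
\psi(z)=\tfrac12+\tfrac14\ln\tfrac1z\quad(0<z\le1),\qquad\psi(z)=\tfrac1{1+z}\quad(z\ge1).
\]
This function is positive, decreasing and continuously differentiable. Fix $b>0$. For $p,q\ge-1$, write $z=\max\{|p|,|q|\}$ and define
\[
U(p,q)=\begin{cases}-\psi'(b)(b-p)(b-q)&\text{if }z\le b,\\[1mm]
\big(-\frac{p+q}2\big)^++|p-q|\big(\psi(z)-\psi(b)\big)&\text{if }z\ge b.\end{cases}
\]
The two formulas agree when $z=b$. Indeed, both vanish if $p=b$ or $q=b$. If $q=-b$, then $b\le1$ and both equal $(b-p)/2$, and the case $p=-b$ is symmetric. So $U$ is continuous and symmetric.

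\begin{lemma}\label{lem:U}
The function $U$ is concave in each variable separately, and
\[
U(p,q)+\psi(b)|p-q|\ge\max\{0,-p,-q\}.
\]
\end{lemma}

\begin{proof}
Fix $q$ and put $a=\max\{b,|q|\}$, $\gamma=\psi(b)-\psi(a)\ge0$ and $\mu=(a-q)\psi'(a)$. We examine $p\mapsto U(p,q)$ on three intervals.

\emph{Right interval, $p\ge a$.} Here $U=(p-q)(\psi(p)-\psi(b))$, which is continuously differentiable. Its second derivative is $-\frac{p+q}{4p^2}\le0$ for $p<1$ and $-\frac{2(1+q)}{(1+p)^3}\le0$ for $p>1$. Its slope at $a$ is $\mu-\gamma$.

\emph{Left interval, $-1\le p\le-a$.} This matters only if $a<1$. Here
\[
U=-\tfrac{p+q}2+(q-p)\big(\psi(-p)-\psi(b)\big).
\]
The second derivative is $\frac{p+q}{4p^2}\le0$. The slope at $-a$ is $-\frac12+\gamma+\frac{q+a}{4a}=\mu+\gamma$.

\emph{Middle interval, $\max\{-1,-a\}\le p\le a$.} Here $U$ is affine. If $|q|\le b$, its slope is $\mu$. If $q>b$, then $\mu=0$ and its slope is $\gamma$. If $q<-b$, then $\mu=-\frac12$ and its slope is $-\frac12-\gamma$. In every case the slope lies in $[\mu-\gamma,\mu+\gamma]$.

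The slopes are therefore nonincreasing in $p$, which proves concavity.

For the inequality, assume by symmetry that $p\ge q$. As a function of $p\in[q,\infty)$, the left side is concave, and it is nonnegative by the definition of $U$. Hence it is nondecreasing, and it suffices to show that $U(q,q)\ge-q$ for $q\in[-1,0]$. If $q\le-b$, there is equality. If $q>-b$ and $b\le1$, then $U(q,q)=\frac{(b-q)^2}{4b}\ge-q$. If $b\ge1$, then
\[
U(q,q)=\Big(1-\frac{1+q}{1+b}\Big)^2\ge\Big(\frac{1-q}2\Big)^2\ge-q.\qedhere
\]
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
Put $\eta=k\delta$ and $\theta=\tanh(\frac1{2n}\ln\frac1\eta)$, so that $\rho^n=1/\eta$ and $\Lambda=n\theta/2$. Lemma \ref{lem:lower} applies and gives
\[
\Pi_{k,n}(\delta)\ge\eta\Big(\frac12+\frac{(n-1)\theta}2\Big)\ge\eta\max\{\Lambda,\tfrac12\}.
\]
For the upper bound we show that $\E_{\bar P}f-V_0\le\eta(\Lambda+15)$.

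\medskip
\emph{Step 1: single experts.} Let $\sigma_j$ be the first date with $|G^j_t|\ge1$; at that date $|G^j_t|\le2$. Kolmogorov's inequality and orthogonality of martingale increments give
\[
\sum_jR(\sigma_j\le T)\le\sum_j\E_R(G^j_T)^2=\E_R(V_T-V_0)^2\le\tfrac14.
\]
Apply Lemma \ref{lem:tail} with $z=0$ to the increments of $G^j$ after $\sigma_j$, conditionally on each node at which $\sigma_j$ occurs. Summing over $j$,
\[
R\big(|G^j_t|\ge\Lambda+5\text{ for some }j,t\big)\le\eta/4.
\]

\emph{Step 2: coalitions.} For $1\le\ell\le k/2$ put $z_\ell=\frac\ell4\ln\frac{2ek}\ell$. Since $\binom k\ell\le(ek/\ell)^\ell$, we have $\binom k\ell e^{-4z_\ell}\le2^{-\ell}$. Lemma \ref{lem:tail} applies to each $G^A$, so
\[
R\big(|G^A_t|\ge\Lambda+5+z_{|A|}\text{ for some $t$ and some $A$ with }1\le|A|\le k/2\big)\le\eta.
\]
Let $\tau\ge1$ be the first date at which $|G_t^j|\ge\Lambda+5$ for some $j$, or $|G^A_t|\ge\Lambda+5+z_{|A|}$ for some such $A$. Then $R(\tau\le T)\le\frac54\eta$, and Lemma \ref{lem:change} gives
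\begin{equation}\label{eq:tau}
\bar P(\tau\le T)\le\tfrac{15}2\eta.
\end{equation}

\emph{Step 3: combining the two bounds.} Let $|A|=\ell$ with $1\le\ell\le k/2$. Put $\omega=\frac\ell{k-1}\le1$ and
\[
\gamma_\ell=\frac{\ell(k-\ell)}{k-1}=(1-\omega)\ell+\omega\ge1 .
\]
For $t<\tau$ we have both $|G^A_t|\le\ell(\Lambda+5)$ and $|G^A_t|\le\Lambda+5+z_\ell$. Averaging with weights $1-\omega$ and $\omega$ gives
\[
|G^A_t|\le\gamma_\ell\Big(\Lambda+5+\frac{z_\ell}{k-\ell}\Big)\le\gamma_\ell(\Lambda+6).
\]
The last inequality holds because $x\ln(2e/x)$ increases on $(0,\frac12]$, so that $\frac{z_\ell}{k-\ell}\le\frac{2z_\ell}k\le\frac14\ln(4e)<1$.

\medskip
\emph{Step 4: conclusion.} Let $\nu=\tau\wedge T$ and $D^j=\frac1k(V_\nu-V_0)-G^j_\nu$. By (b), $\sum_jD^j=0$. The increments of $G^A$ are at most $1$ in absolute value, so for $A$ as in Step 3,
\[
|D^A|\le\tfrac12+1+\gamma_\ell(\Lambda+6)\le\gamma_\ell\big(\Lambda+\tfrac{15}2\big).
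\]
Thus Lemma \ref{lem:cut} applies with $\kappa_{ij}=(\Lambda+\frac{15}2)/(k-1)$. Since $\E_jG^j_\nu=0$ by (b), it yields
\[
\E_{\bar P}V_\nu-V_0=\sum_j\E_jD^j\le\eta\big(\Lambda+\tfrac{15}2\big).
\]
Finally, $f-V_\nu\le1_{\{\tau\le T\}}$. Together with \eqref{eq:tau}, this gives
\[
\min_j\E_jf-I(f)\le\E_{\bar P}f-V_0\le\eta(\Lambda+15).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:two}}]
It suffices to treat $\delta<1$, because $\Pi_2$ is nondecreasing and all distances are at most $1$. Put $b=2\delta$ if $\delta\le\frac12$, and $b=\frac\delta{1-\delta}$ otherwise.

\medskip
\emph{Upper bound.} Let $p_t=X^1_t-1$ and $q_t=X^2_t-1$. By (a), at each node at most one of these $R$-martingales moves. By Lemma \ref{lem:U}, $U(p_t,q_t)$ is therefore an $R$-supermartingale. Using (c) and the inequality in that lemma, for $j=1,2$ we get
\[
\E_jf-I(f)\le d(P_j,R)=\E_R(1-X^j_T)^+\le U(0,0)+2\delta\psi(b).
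\]
The right side equals $-b^2\psi'(b)+2\delta\psi(b)$. This is $\frac\delta2(3+\ln\frac1{2\delta})$ if $\delta\le\frac12$, and $\delta^2+2\delta(1-\delta)$ otherwise. The bound holds for each $j$ and every $f\in[0,1]^S$. By \eqref{eq:I}, it also bounds the distance from either expert to any member of $r(\C)$.

\medskip
\emph{Lower bound for $\delta\le\frac12$.} At date 1 keep $X^2=1$ and send $X^1$ to $1\pm b$ with equal probabilities. The positions are $(0,b)$ and $(b,0)$, both of width $b=2\delta$. At date 2 stay at the first position, and make a down move from the second to $(b,b)$. The shares are now $1$ and $\frac12$, and $y=b$ on both branches. Apply Lemma \ref{lem:ladder}(iii) with $m\ge1$ and $\rho^{2m}=1/b$. Lemmas \ref{lem:board} and \ref{lem:ladder} give
\[
\Pi_2(\delta)\ge b\Big(\frac34+m\tanh\frac{\ln(1/b)}{4m}\Big).
\]
As $m\to\infty$, the right side tends to $\frac\delta2(3+\ln\frac1{2\delta})$.

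\medskip
\emph{Lower bound for $\delta>\frac12$.} At date 1 keep $X^2=1$. Send $X^1$ to $0$ with probability $\delta$, and to $1+b=\frac1{1-\delta}$ otherwise. The positions are $(0,1)$ and $(b,0)$, and the expected width is $2\delta$. At date 2 stay at the first position, and make a down move from the second to $(b,1)$. The shares are now $1$ and $\frac1{1+b}$. Finish both branches with an up move to a share tending to $0$. The same lemmas give
\[
\Pi_2(\delta)\ge\delta+(1-\delta)\frac b{1+b}=2\delta-\delta^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:fixed}}]
Let $m=\lceil n/2\rceil$. Then $c_{k,n}=km$ for even $n$, and $c_{k,n}=km-1$ for odd $n$. Relabel the experts so that $J_1=1$.

Consider a nonempty set $A$ of $\ell$ experts with $1\notin A$. Along any path, the dates with $J_t\in A$ lie in $\{2,\dots,T\}$, so they form at most $m$ maximal runs of consecutive dates. Each run contributes to $G^A_T$ a difference of two values of $V$. Hence $|G^A_T|\le m$.

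\medskip
\emph{Even $n$.} Put $D^1=f-V_0-G^1_T$, and $D^j=-G^j_T$ for $j\ne1$. These sum to zero. Since $\ell(k-\ell)\ge k-1$, Lemma \ref{lem:cut} applies with $\kappa_{ij}=\frac m{k-1}$. By (b), it gives $\E_1f-V_0\le km\delta$.

\medskip
\emph{Odd $n$.} Now $T=2m$. The dates with $J_t\notin A$ form at most $m$ runs, and the first begins at date 1. Thus $f-G^A_T=V_0+G^{A^c}_T$ is one value of $V$ plus at most $m-1$ differences of values of $V$. It follows that $|f-\frac12-G^A_T|\le m-\frac12$. Put
\[
D^1=\tfrac12-V_0-G^1_T,\qquad D^j=\frac{f-\frac12}{k-1}-G^j_T\quad(j\ne1).
\]
These sum to zero. With $\omega=\frac\ell{k-1}$,
\[
|D^A|=\big|\omega\big(f-\tfrac12-G^A_T\big)-(1-\omega)G^A_T\big|\le m-\frac\omega2 .
\]
Take $\kappa_{1j}=\frac{m-1/2}{k-1}$, and $\kappa_{ij}=\frac m{k-1}$ for $i,j\ne1$. Then
\[
\sum_{i\in A,\,j\notin A}\kappa_{ij}=m\frac{\ell(k-\ell)}{k-1}-\frac\omega2\ge m-\frac\omega2,\qquad 2\sum_{i<j}\kappa_{ij}=km-1.
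\]
Lemma \ref{lem:cut} and (b) give $\frac1{k-1}\sum_{j\ne1}\E_jf-V_0\le(km-1)\delta$.

\medskip
In both cases $\Pi_{k,n}(\delta)\le c_{k,n}\delta$. For the limit, fix $\theta<1$. Lemma \ref{lem:lower} applies for all small $\delta$. Letting first $\delta\to0$ and then $\theta\to1$ gives $\liminf_{\delta\to0}\Pi_{k,n}(\delta)/\delta\ge c_{k,n}$.

For $n=1$, Lemma \ref{lem:lower} gives $\Pi_{k,1}(\delta)\ge(k-1)\delta$ whenever $(k-1)\delta\le1$. For larger $\delta$ the claim follows because $\Pi_{k,1}$ is nondecreasing and at most $1$.
\end{proof}

\end{document}
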